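# The Value of the Ibragimov–Hasminskii Constant

Claude

*Autonomous unpublished manuscript*

Short Title: The Ibragimov–Hasminskii Constant

Key Words and Phrases: Bounded normal mean, Linear minimax risk, Least favorable prior, Saddle point.

## 1. Introduction

Suppose that a normal mean, known to lie in $[-m,m]$, is estimated under quadratic loss from one observation of unit variance. Ibragimov and Hasminskii (1984) showed that the ratio of the linear minimax risk to the minimax risk is bounded in $m$. Its supremum $\lambda$ governs the efficiency of linear procedures in many nonparametric problems; see Donoho, Liu and MacGibbon (1990) and Donoho (1994).

Feldman and Brown (1989) proved that $\lambda\le1.25$ and recorded the conjecture of Donoho and Liu that $\lambda=1.2465$. The bound 1.25 also appears in Donoho, Liu and MacGibbon (1990) and is still the one in common use; see Montiel Olea and Zubova (2026). The sharpest earlier result that we know is the enclosure $1.246408\le\lambda\le1.246805$, obtained by Gourdin, Jaumard and MacGibbon (1994) through global optimization. It does not decide the conjecture.

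We determine the constant. We prove that the supremum is attained at exactly one point, $m^*\approx1.60262$, and that $1/\lambda$ is the min-max value of an explicit function of two variables. This gives
$$\lambda=1.24660898\ldots,$$
so the conjectured value is wrong in its fourth decimal.

Section 3 tabulates eleven Bayes risks, with a proved bound on the quadrature error. Section 4 contains the theorem. The numerical part of the proof consists of short explicit sums and values of elementary functions.

## 2. Definitions and Notations

Let $X\sim N(\theta,1)$ and $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. Write $r_m$ for the minimax risk over $|\theta|\le m$. The linear minimax risk is $m^2/(1+m^2)$, and
$$\lambda_m=\frac{m^2}{(1+m^2)r_m},\qquad \lambda=\sup_{m>0}\lambda_m .$$
Throughout, $s=m^2$ and $G(s)=1/\lambda_m$. The standard normal density is $\varphi$, the $N(0,s)$ density is $\varphi_s$, and $Y\sim N(0,s)$.

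A prior on $[-m,m]$ is the law of $mU$ with $|U|\le1$. Its Bayes risk is $B=s\,e(s)$, where $e(s)=E\operatorname{Var}(U\mid X)$. Since $r_m\ge B$,
$$G(s)\ge(1+1/s)B=(1+s)e(s).\tag{1}$$

For $a\ge0$ define
$$J(s,a)=E\frac1{a+\cosh Y},\qquad F(s,a)=(1+s)\,\frac{a-(a^2-1)J(s,a)}{a+e^{s/2}},$$
$$t(y)=\frac{\sinh y}{a+\cosh y},\qquad v(y)=t'(y)=\frac{a\cosh y+1}{(a+\cosh y)^2}.$$

**Lemma 1.** Consider the prior with mass $\alpha=a/(a+e^{s/2})$ at $0$ and mass $(1-\alpha)/2$ at each of $\pm m$. Its Bayes rule is $m\,t(mx)$, and $(1+s)e(s)=F(s,a)$. If $a>1$, the posterior variance of $U$ is at most $a^2/[4(a^2-1)]$.

**Proof:** The marginal density is $\varphi(x)(a+\cosh mx)/(a+e^{s/2})$. The posterior mean and variance of $U$ are $t(mx)$ and $v(mx)$. With $w=1/(a+\cosh y)$ we have $v=aw-(a^2-1)w^2$. Integrating $v$ against the marginal density gives the formula for $e(s)$. Maximizing over $w$ gives the last claim. ∎

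The next lemma extends a bound at one value of $s$ to neighboring values. Part (a) is the device of Feldman and Brown. Part (b) is a form of the single-crossing property of Guo, Wu, Shamai and Verdú (2011).

**Lemma 2.** Fix the law of $U$, and suppose that its Bayes risk at $s_1$ is at least $\gamma>0$.

(a) For $s\ge s_1$, $G(s)\ge(1+1/s)\gamma$.

(b) For $s\le s_1$, $G(s)\ge(1+s)/(s+\kappa)$, where $\kappa=s_1/\gamma-s_1$.

(c) Suppose that $\operatorname{Var}(U\mid X)\le\bar v$ for all $s\in[s_1,s_2]$, and that $K=2\bar v\,(\bar v-1/(1+s_2))\ge0$. Then on this interval
$$(1+s)e(s)\ge\min_{i=1,2}(1+s_i)e(s_i)-K(s_2-s_1)^2/8 .$$

**Proof:** Part (a) holds because $r_m$ is nondecreasing.

Let $M_2,M_3$ be the second and third posterior central moments of $U$. Proposition 9 of Guo et al. (2011) states that
$$e'=-EM_2^2,\qquad e''=E(2M_2^3-M_3^2).$$
Hence $e'\le-e^2$, that is, $(1/e)'\ge1$. With (1) this gives (b).

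A linear estimator shows that $e\le1/(1+s)$. So in (c) we have $EM_2^2\le\bar v/(1+s)$, and
$$[(1+s)e]''\le2[(1+s)\bar v-1]\,EM_2^2\le K .$$
Comparison with the chord proves (c). ∎

## 3. A Table of Bayes Risks

We use the following error bound for the trapezoidal rule (Trefethen and Weideman (2014), Theorem 5.1). Let $\psi$ be analytic in the strip $|\operatorname{Im}x|<\eta$ and tend to zero uniformly there as $|x|\to\infty$. Suppose that the integral of $|\psi|$ along each horizontal line in the strip is at most $M$. Then for $h>0$,
$$\Big|h\sum_{k\in\mathbb Z}\psi(kh)-\int\psi\Big|\le\frac{2M}{e^{2\pi\eta/h}-1}.\tag{2}$$

**Lemma 3.** Let $s\ge3$, and let a prior put masses $p_i$ on finitely many points $z_i\in[-m,m]$. Set $q_i(x)=p_i\varphi(x-z_i)$, $h=(\log2)/m$, and
$$\psi=\frac{\sum_{i<j}(z_i-z_j)^2q_iq_j}{\sum_iq_i},\qquad \hat B=h\sum_{|k|\le40}\psi(kh).$$
Then its Bayes risk satisfies $B\ge(1-5\cdot10^{-5})\hat B$.

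**Proof:** The function $\psi$ is the marginal density times the posterior variance, so $B=\int\psi$. Let $|u|\le\eta=1.45/m$. When $x$ is replaced by $x+iu$, each $q_j$ is multiplied by $e^{u^2/2-iux}e^{iuz_j}$, and $\cos(uz_j)\ge\cos1.45$. Therefore
$$|\psi(x+iu)|\le\frac{e^{u^2/2}}{\cos1.45}\,\psi(x)\le11.8\,\psi(x).$$
By (2), the full trapezoidal sum is at most $[1+23.6/(e^{2.9\pi/\log2}-1)]B<(1+5\cdot10^{-5})B$. The terms omitted from $\hat B$ are nonnegative. ∎

In each row of Table 1, $\gamma$ is a lower bound for $(1-5\cdot10^{-5})\hat B$, and hence for the Bayes risk. Each listed mass is the mass of a single point. The last column is explained in Step 4 below.

**Table 1: Lower Bounds for Bayes Risks**

| Row | $s$ | Values of $U$ | Masses | $\gamma$ | Interval covered |
|---|---|---|---|---|---|
| 1 | 3 | $0,\ \pm1$ | .38, .31 | .6024 | |
| 2 | 3.4 | $0,\ \pm1$ | .38, .31 | .6213 | |
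| 3 | 3.4 | $0,\ \pm1$ | .41, .295 | .6217 | |
| 4 | 4 | $0,\ \pm1$ | .41, .295 | .6445 | |
| 5 | 4 | $0,\ \pm1$ | .43, .285 | .6445 | |
| 6 | 4.55 | $0,\ \pm1$ | .43, .285 | .6591 | [4.55, 4.60] |
| 7 | 4.75 | $\pm\frac14,\ \pm1$ | .25, .25 | .6665 | [4.59, 4.91] |
| 8 | 5.1 | $\pm\frac14,\ \pm1$ | .25, .25 | .6761 | [4.86, 5.36] |
| 9 | 5.76 | $\pm\frac14,\ \pm1$ | .265, .235 | .6917 | [5.36, 6.25] |
| 10 | 7.2 | $\pm\frac13,\ \pm1$ | .3, .2 | .7220 | [6.19, 9] |
| 11 | 12.25 | $0,\ \pm\frac12,\ \pm1$ | .28, .23, .13 | .7850 | [8.56, 45] |

## 4. The Value of the Constant

**Theorem.** There is exactly one $m^*>0$ with $\lambda_{m^*}=\lambda$. Moreover,
$$\frac1\lambda=\min_{0<s\le4}\ \sup_{a\ge0}F(s,a),\qquad 1.24660898<\lambda<1.24660899 .$$
The minimum is attained only at $s=(m^*)^2$, and $|m^*-1.60262|<10^{-5}$. A prior on $\{0,\pm m^*\}$ is least favorable for $[-m^*,m^*]$, and its mass at $0$ is within $10^{-5}$ of $0.34572$.

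**Proof:** We first locate a saddle point of $F$ (Lemma 4) and show that its prior is least favorable (Lemma 5). We then show that every other $m$ has a smaller ratio.

It is important to let $a$ vary with $s$ at the right rate. We therefore replace $a$ by a parameter $\beta$, with
$$a=\cosh(s-\beta),\qquad f(s,\beta)=E\frac1{1+e^{\beta+Y}} .$$
The identity
$$\omega_b(y):=\frac{\sinh b}{\cosh b+\cosh y}=\frac12\Big(\tanh\frac{b+y}2+\tanh\frac{b-y}2\Big)$$
gives
$$\sinh b\;J(s,\cosh b)=E\,\omega_b(Y)=1-2f(s,b).\tag{3}$$
Since $Eg(Y+s)=e^{-s/2}E[e^Yg(Y)]$, we also have the classical recursion $f(s,s-\beta)=e^{\beta-s/2}f(s,\beta)$. Substituting both into the definition of $F$ yields
$$F(s,\cosh(s-\beta))=\frac{(1+s)N}{D},\qquad N=A_1+(1-A_2)f,\qquad D=1+\frac{A_1+A_3}2,$$
where $f=f(s,\beta)$ and
$$A_1=e^{\beta-3s/2},\qquad A_2=e^{2\beta-2s},\qquad A_3=e^{s/2-\beta}.$$
The mass at $0$ is $1-1/D$. Put
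$$H^c(s,\beta)=(1+s)N-cD=D\,(F-c).$$

We need bounds on the derivatives of $f$. The formula $\tanh(b/2)=2\int_0^\infty(\sin bk/\sinh\pi k)\,dk$ gives
$$f=\frac12-\int_0^\infty\frac{\sin\beta k}{\sinh\pi k}\,e^{-sk^2/2}\,dk .$$
In particular $f_{\beta\beta}=2f_s$. From $\sinh u\ge u+u^3/6$ we get $k^2/\sinh\pi k\le1/8$. Hence, for $s\ge2$ and $2i+j\ge2$,
$$|\partial_s^i\partial_\beta^jf|\le2^{-i-4}\,\Gamma\Big(\frac{2i+j-1}2\Big).\tag{4}$$
Thus
$$|f_s|\le.056,\qquad|f_{ss}|\le.014,\qquad|f_{sss}|\le.011,\qquad|f_{ssss}|\le.013.\tag{5}$$
Clearly $|f_\beta|\le1/4$. Finally, $J$ decreases in $s$, so (3) shows that $f_s\ge0$ for $\beta>0$.

**Lemma 4.** Let $c_-=0.802176150$ and $c_+=0.802176155$. There are $c^*\in[c_-,c_+]$ and a point $(s^*,\beta^*)$ with
$$|s^*-2.5684|\le10^{-5},\qquad|\beta^*-1.30597|\le10^{-5},$$
at which $H=H^{c^*}$ satisfies
$$H=H_s=H_\beta=0,\qquad H_{ss}\ge.026,\qquad-.04\le H_{sss}\le0 .$$

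**Proof:** Let $P_0=(s_0,\beta_0)=(2.5684,\,1.30597)$. We evaluate $f$ at $P_0$ from (3), using the trapezoidal sum
$$\frac12-\frac h2\sum_k\omega_\beta(kh)\varphi_s(kh),\qquad h=\log2 .$$
On $|\operatorname{Im}y|\le3$ we have
$$|\omega_\beta|\le\tan1.5<14.2,\qquad|\partial_\beta\omega_\beta|\le\frac1{2\cos^21.5}<100 .$$
For complex $s$ with $|s-s_0|\le1$, and for $|u|\le3$,
$$\int|\varphi_s(y+iu)|\,dy=\Big(\frac{|s|}{\operatorname{Re}s}\Big)^{1/2}e^{u^2/(2\operatorname{Re}s)}<18.5 .$$
By (2) with $\eta=3$, the error is below $4.1\cdot10^{-10}$ for $f$ and below $3\cdot10^{-9}$ for $f_\beta$. By Cauchy's inequality, it is below $4.1\cdot10^{-10}\,n!$ for $\partial_s^nf$ at $P_0$. In the sums used here, the terms with $|k|>20$ contribute less than $10^{-12}$. The results are in Table 2.

**Table 2: Values at $P_0$**

| Quantity | Value | Error at most |
|---|---|---|
| $f$ | .2883263354 | $5\cdot10^{-10}$ |
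| $f_s$ | .018306561 | $10^{-9}$ |
| $f_\beta$ | −.144952559 | $4\cdot10^{-9}$ |
| $f_{ss}$ | −.004985 | $10^{-6}$ |
| $f_{sss}$ | .002341 | $10^{-6}$ |
| $A_1$ | .0783452451 | $5\cdot10^{-11}$ |
| $A_2$ | .0800695217 | $5\cdot10^{-11}$ |
| $A_3$ | .9784652562 | $5\cdot10^{-11}$ |

At $P_0$ these give $(1+s)N=1.2260502438\pm2\cdot10^{-9}$ and $D=1.5284052506\pm10^{-10}$. Hence
$$H^{c_-}(P_0)>10^{-9},\qquad H^{c_+}(P_0)<-10^{-9}.\tag{6}$$
For every $c\in[c_-,c_+]$, Leibniz's rule gives the following values at $P_0$:
$$|H^c_s|<2\cdot10^{-7},\qquad|H^c_\beta|<5\cdot10^{-7},\tag{7}$$
$$H^c_{ss}=.02624\pm10^{-5},\qquad H^c_{\beta\beta}=-.1880\pm10^{-4},\qquad H^c_{sss}=-.0355\pm10^{-4}.\tag{8}$$

Let $Q$ be the closed square with center $P_0$ and half-side $10^{-4}$. On $Q$ we have $A_1,A_2\le.081$ and $A_3\le1$. By (4) and $|f_\beta|\le1/4$, the function $f$ and all its partial derivatives through order four are at most $.3$ in absolute value there. So for $1\le n\le4$, the partial derivatives of order $n$ of $N$ and $D$ are bounded, respectively, by
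$$.081(1.5^n+.3\cdot3^n)+.3\qquad\text{and}\qquad\tfrac12(1+.081\cdot1.5^n).$$
It follows that the third partial derivatives of $H^c$ are bounded by $8$ on $Q$, and the fourth by $16$. With (8) this gives
$$H^c_{ss}\ge.024,\qquad H^c_{\beta\beta}\le-.185\qquad\text{on }Q.$$

Thus $H^c$ has a saddle point on $Q$, and the saddle value is continuous in $c$. That value lies between $\min_sH^c(s,\beta_0)$ and $\max_\beta H^c(s_0,\beta)$, the extrema being taken within $Q$. By (7) and the curvature bounds, both are within $10^{-12}$ of $H^c(P_0)$. By (6), the saddle value vanishes for some $c^*\in[c_-,c_+]$.

Write the corresponding saddle point as $P^*=P_0+(x,y)$, and let $T=(H_s,-H_\beta)$. The saddle property gives $\langle T(P^*),P^*-P_0\rangle\le0$. Integrate the derivative of $T$ along the segment from $P_0$ to $P^*$. The mixed derivatives cancel, and we obtain
$$.024x^2+.185y^2\le\langle T(P^*)-T(P_0),\,P^*-P_0\rangle\le2\cdot10^{-7}|x|+5\cdot10^{-7}|y| .$$
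This forces $|x|,|y|\le10^{-5}$. So $P^*$ is interior to $Q$, and the gradient of $H$ vanishes there. The bounds on $H_{ss}$ and $H_{sss}$ follow from (8) and the bounds on the third and fourth derivatives. ∎

Put $m^*=\sqrt{s^*}$ and $a^*=\cosh(s^*-\beta^*)=1.9085\pm10^{-4}$. By Lemma 4, $F(s^*,a^*)=c^*$ and $F_a(s^*,a^*)=0$. The proof of the next lemma adapts the sign-change argument that Casella and Strawderman (1981) used for two-point and three-point priors.

**Lemma 5.** The prior of Lemma 1 with parameters $(s^*,a^*)$ is least favorable. Consequently $G(s^*)=c^*$.

**Proof:** We drop the stars. Let $\delta$ be the Bayes rule and $B=cs/(1+s)<.58$ its Bayes risk.

As a function of the mass $\alpha$ at $0$, the Bayes risk lies below the line $\alpha R(0,\delta)+(1-\alpha)R(m,\delta)$ and touches it at our prior. Since $F_a=0$, the line is horizontal. Thus
$$R(0,\delta)=R(\pm m,\delta)=B.$$

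Stein's identity gives $R(\theta,\delta)=E_\theta W(mX)-1$, where
$$W(y)=2sv(y)+\frac{(y-st(y))^2}{s}.$$
We claim that $W-1-B$ changes sign at most twice on $y>0$. Write $C=\cosh y$. Then
$$-v'=t\cdot\frac{aC+2-a^2}{(a+C)^2},\qquad v''=\frac{aC^3-4(a^2-1)C^2-a(4-a^2)C+4a^2-6}{(a+C)^4}.$$
Since $a<2$, the function $v$ decreases on $y\ge0$, and $sv\le s/(1+a)<1$. So $y-st$ is nonnegative, increasing and convex there. We consider three ranges.

*For $C\le2$* we have $W\ge2s(2a+1)/(a+2)^2>1.61>1+B$.

*For $2\le C\le6$* we have $t>.44$. The factor $(aC+2-a^2)/(a+C)^2$ is concave in $1/(a+C)$. It exceeds $.14$ at both endpoints, and hence throughout. So $-sv'>.15$. The function $(y-st)(1-sv)/s$ increases and is below $.11$ at $C=6$. Therefore
$$\tfrac12W'=sv'+(y-st)(1-sv)/s<0 .$$

*For $C\ge6$* we have $aC-4(a^2-1)>.8>a(4-a^2)$ and $4a^2>6$. So $v''>0$, and $W$ is strictly convex.

Thus, beyond $C=2$, the function $W$ first decreases and then increases. This proves the claim.

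Now
$$e^{\theta^2/2}\,[R(\theta,\delta)-B]=\int e^{\theta x}\,[W(mx)-1-B]\,\varphi(x)\,dx,$$
and the integrand has at most four sign changes. Such a transform has at most four real zeros, counted with multiplicity. Indeed, applying $d/d\theta-x_j$ for each sign change $x_j$ produces an integrand of one sign. By Rolle's theorem, each application lowers the number of zeros by at most one.

The even function $R(\cdot,\delta)-B$ has a double zero at $0$ and zeros at $\pm m$. So there are no other zeros, and those at $\pm m$ are simple. Since $\delta$ is bounded, $R(\theta,\delta)\to\infty$ as $|\theta|\to\infty$. Therefore $R(\theta,\delta)\le B$ on $[-m,m]$, and $r_m=B$. ∎

It remains to prove that $G(s)>c^*$ for every $s\ne s^*$. Note that $c^*<.8022$.

**Step 1: $0<s\le2.13$.** Since $\cosh y\le e^{y^2/2}$, we have $J(s,0)\ge(1+s)^{-1/2}$. Hence $F(s,0)\ge\sqrt{1+s}\,e^{-s/2}$. This bound decreases in $s$ and exceeds $.8028$ at $s=1.25$, which covers $(0,1.25]$.

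Comparison of power series gives $\frac12+\cosh y\le\frac32e^{y^2/3}$. Hence
$$F(s,\tfrac12)\ge\frac{1+s}{1+2e^{s/2}}\,\Big[1+(1+2s/3)^{-1/2}\Big].$$
The first factor is a linear function divided by a positive convex one. Its minimum over an interval is therefore attained at an endpoint. On $[1.25,1.52]$ this gives $F(s,\frac12)\ge.475\cdot1.7>.807$.

The same endpoint argument applies to $F(s,1)=(1+s)/(1+e^{s/2})$. It gives $F(s,1)>.8023$ on $[1.52,2.13]$.

**Step 2: $2.13\le s\le3$.** Fix $\beta=\beta^*$ and $c=c^*$, and put $\ell=1+s\in[3.13,4]$. Differentiating four times,
$$H_{ssss}=\tfrac{81}{16}A_1\big(\ell-\tfrac83-\tfrac c2\big)-\tfrac c{32}A_3+\ell f_{ssss}+4f_{sss}-A_2S,$$
where
$$S=16(\ell-2)f-32(\ell-\tfrac32)f_s+24(\ell-1)f_{ss}-8(\ell-\tfrac12)f_{sss}+\ell f_{ssss}.$$
The first term of $H_{ssss}$ is positive, and $A_3<1.22$. Using (5) and $f_s\ge0$, we obtain
$$H_{ssss}\ge-.13-A_2\,[16(\ell-2)f+.44\ell].$$
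Both $(\ell-2)A_2$ and $\ell A_2$ decrease in $s$, so on each of the two intervals below we may evaluate them at the left endpoint.

- On $[2.13,s^*]$ we have $f\le.29$ and $A_2\le.193$. This gives $H_{ssss}\ge-1.5$.
- On $[s^*,3]$ we have $f\le.32$, by (5), and $A_2\le.081$. This gives $H_{ssss}\ge-1$.

Let $x=s-s^*$, so that $|x|\le.44$. Taylor's formula and Lemma 4 give
$$\frac{H(s,\beta^*)}{x^2}\ge.013-\frac{1.5\,(.44)^2}{24}>0\qquad(x<0),$$
$$\frac{H(s,\beta^*)}{x^2}\ge.013-\frac{.04\,(.44)}6-\frac{(.44)^2}{24}>0\qquad(x>0).$$
Thus $F(s,\cosh(s-\beta^*))>c^*$ for every $s\ne s^*$ in this range.

**Step 3: $3\le s\le4.55$.** Apply Lemma 2(c) to $[3,3.4]$, $[3.4,4]$ and $[4,4.55]$, using rows 1–2, 3–4 and 5–6 of Table 1.

On these intervals $a=\alpha e^{s/2}/(1-\alpha)$ is at least $2.74$, $3.8$ and $5.57$, respectively. By Lemma 1 we may take $\bar v=.289$, $.269$ and $.259$. In each case $K\le.041$. The resulting lower bounds for $(1+s)e(s)$ are
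$$.8032-.00082,\qquad.8045-.00185,\qquad.8039-.00156 .$$
All three exceed $.8022$.

**Step 4: $s\ge4.55$.** By Lemma 2(a) and (b), a row $(s_1,\gamma)$ of Table 1 gives $G(s)>.8022$ whenever
$$\frac{.8022\,(s_1/\gamma-s_1)-1}{.1978}<s<\frac{\gamma}{.8022-\gamma}.$$
For rows 6–11, this range contains the interval in the last column of the table. Those intervals cover $[4.55,45]$.

For $s\ge45$ we use the van Trees inequality (Gill and Levit (1995)), which here reads $B\ge1/(1+I)$, where $I$ is the Fisher information of the prior. The density $m^{-1}\cos^2(\pi\theta/2m)$ on $[-m,m]$ has $I=\pi^2/s$. Hence $G(s)\ge(1+s)/(s+\pi^2)>.83$.

Steps 1–4, together with (1) and Lemma 5, show that $G$ attains its infimum $c^*$ at $s^*$ and nowhere else. So $\lambda=1/c^*$, and
$$1.24660898<1/c_+\le\lambda\le1/c_-<1.24660899 .$$
Steps 1–3 used only priors from Lemma 1. Therefore $\sup_aF(s,a)>c^*$ for $s\in(0,4]$ with $s\ne s^*$. At $s^*$ we have $c^*=F(s^*,a^*)\le\sup_aF(s^*,a)\le G(s^*)=c^*$. This proves the min-max formula. The stated values of $m^*$ and of the mass $1-1/D$ at $0$ follow from the location of $(s^*,\beta^*)$ in Lemma 4. ∎

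**Remark:** For a box $\prod_{i=1}^n[-m_i,m_i]$ with all $m_i>0$, observed in standard Gaussian noise, both the linear and the unrestricted minimax risks add over coordinates (Donoho, Liu and MacGibbon (1990)). Their ratio is therefore at most $1.24660898\ldots$. By the theorem, equality holds if and only if every $m_i$ equals $m^*$.
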